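# Minimax Estimation of Multivariate Density with Replicated Direct and Auxiliary Data and Application

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of a marginal density when $n$ subjects supply repeated measurements of both the variable of interest and an auxiliary variable, and further subjects supply the auxiliary variable only. Measurements are assumed conditionally independent given a random pair of subject-level densities, which are bounded and lie in Sobolev balls. Dependence is quantified by the error of the best bounded linear prediction of one density from the other.

With one measurement per auxiliary subject, we determine the minimax integrated mean squared error up to constants, for all sample sizes, degrees of smoothness and strengths of dependence. The same formula holds for any number of measurements per auxiliary subject if the auxiliary densities are smooth enough.

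Without auxiliary subjects the minimax error is at least of order $1/n$. With them it falls to order $1/n^2$, and no further, when the linear prediction is exact, the auxiliary smoothness exceeds half the dimension, and the other sample sizes are large enough powers of $n$. With single auxiliary measurements and enough replication of the paired subjects, we find the exact local minimax coefficient of $1/n$ at every law whose auxiliary marginal is interior to the model. For two populations of equal dimension and smoothness, with the auxiliary one replicated at least as often, we also obtain the minimax excess misclassification probability.

## 1 Introduction

The trail of a tiger usually contains several prints of each hind paw, and a biopsy yields many cells, both normal and malignant. In such studies measurements are plentiful, but subjects are few. Subjects differ from one another, so replication on $n$ of them cannot in general bring the squared error of a population density below order $1/n$. There may, however, be many other subjects on whom only a related variable has been recorded. We ask how much they can contribute.

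Sengupta, Bandyopadhyay and Bose (2009) considered this question for unreplicated data, following Titterington and Mill (1983) and Hazelton (2000). For normal populations, they showed that auxiliary observations reduce the integrated mean squared error (IMSE) of a kernel estimator when the conditional density is known. They concluded that a useful gain requires strong dependence within the pairs, and they left open the case of multiple measurements per subject. They also pointed out that their results do not establish the superiority of the resulting classifier.

Much related work concerns unreplicated data. Hall and Neumeyer (2006) used extra marginal samples to estimate a joint density. Cannings and Fan (2022) improved kernel estimators by a correlation adjustment, and Chen (2026) used a biased auxiliary sample through an odds model. Regression adjustment of a mean by unlabelled data was studied by Zhang, Brown and Cai (2019) and Angelopoulos et al. (2023).

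For replicated data, Broska and Howes (2026) gave cluster-robust standard errors for such adjustments. Cai and Yuan (2011) found the minimax rate for the mean of random curves without auxiliary data, which has the $1/n$ barrier described above. In numerical integration, fitted control variates are known to break this barrier (Oates, Girolami and Chopin, 2017; Blanchet et al., 2023), but there the covariate is observed exactly and its law is known. Our covariate is an entire density, seen through finitely many draws, and the auxiliary data may identify only its mean. We know of no earlier minimax rate for this problem.

We now define the data. Subject $i$ carries an unobserved pair of densities $(u^{(i)},g^{(i)})$, on $[0,1]^d$ and $[0,1]^p$ respectively. These pairs are independent copies of a pair $(u,g)$ with unknown law $\Pi$. Given the pairs, all measurements are independent, with $X_{ia}\sim u^{(i)}$ and $Y_{ia}\sim g^{(i)}$. We observe two groups.

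(i) *Paired subjects.* For $1\le i\le n$, we observe $X_{i1},\dots,X_{ik}$ and $Y_{i1},\dots,Y_{il}$.

(ii) *Auxiliary subjects.* For $n<i\le N=n+n_X$, we observe $X_{i1},\dots,X_{ir}$.

Throughout, $n\ge2$, $n_X\ge0$ and $k,l,r\ge1$. The marginal densities are $f_X=Eu$ and $f_Y=Eg$, and the target is $f_Y$. The case $k=l=r=1$ has the layout of the single-sample incomplete data of Sengupta et al. (2009).

In this article, we show that replication changes the kind of dependence that is needed. A single $X$ and a single $Y$ may be almost independent. What matters is how well $g$ can be predicted linearly from $u$.

Section 2 gives the estimator and the minimax rate. Section 3 characterizes when auxiliary data improve the rate and gives an exact constant. Section 4 treats classification, and Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2 Estimation of density

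### 2.1 Smoothness and dependence

Let $\phi_0=1,\phi_1,\dots$ be the real trigonometric orthonormal basis on $[0,1]^d$, ordered by the length of the frequency. Let $\psi_0=1,\psi_1,\dots$ be the corresponding basis on $[0,1]^p$. We write $v_j$ for the coefficients of a function $v$, $\|v\|$ for its $L^2$ norm, and $|\cdot|$ for the Euclidean norm. Put
$$\|v\|_s^2=\sum_{j\ge1}j^{2s}v_j^2 .$$
On $[0,1]^d$ this is equivalent to the squared periodic Sobolev seminorm of order $sd$. Thus $s$ is smoothness divided by dimension.

Fix $s,t>0$ and $M\ge2$. Let $\mathcal P$ consist of all laws $\Pi$ under which, almost surely,
$$u\le M,\qquad g\le M,\qquad \|u\|_s\le M,\qquad \|g\|_t\le M .$$
We measure dependence by
$$\sigma_L^2(\Pi)=\inf_{\|B\|\le L}E\|g-f_Y-B(u-f_X)\|^2,\tag{2.1}$$
where $B$ ranges over linear operators between the two spaces of square integrable functions with zero integral. Let $\sigma_\infty=\lim_{L\to\infty}\sigma_L$, and define
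$$\mathcal P(L,\sigma)=\{\Pi\in\mathcal P:\sigma_L(\Pi)\le\sigma\},\qquad 0\le\sigma^2\le M .$$
For $\sigma^2=M$ this class is all of $\mathcal P$.

We have $\sigma_1=0$ if right prints are mirror images of left prints in distribution. More generally, suppose that $g(y)=\int T(y|x)u(x)\,dx$ for an unknown transition density $T$ common to all subjects, with $\int T(y|x)\,dx\le L^2$. Then $\sigma_L=0$ by Schur's test. Also, $\sigma_L=0$ for some $L$ whenever there are finitely many types of subject and their densities $u$ are linearly independent. None of these conditions requires strong dependence between single measurements.

### 2.2 The estimator

Put $m=\max(s,t)$ and
$$\tau=\max\Big\{\frac1k,\ \frac{n}{Nr}\Big\},\qquad R_n=n^{1/(1+2m-2s)} .$$
Let $\varepsilon=\varepsilon_1+\varepsilon_2+\varepsilon_3$, where
$$\varepsilon_1=\tau^{\frac{2m}{2m+1}},\qquad \varepsilon_2=\frac1n\sum_{1\le j\le R_n}j^{-2s},\qquad \varepsilon_3=\Big(\frac{\tau}{nk}\Big)^{1/\left(2+\frac1m+\frac1{2s}\right)} .\tag{2.2}$$
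Each of these three numbers is at most one. The tuning constants are
$$K=\lceil (nl)^{1/(2t+1)}\rceil,\qquad J=\lceil\varepsilon^{-1/(2s)}\rceil,\qquad \lambda=\tau+\sqrt{\frac{\tau J}{nk}},\qquad \gamma=\frac1{32M^3}.$$
Let $\Lambda$ be the diagonal matrix with entries $\Lambda_i=\lambda+n^{-1}\max(i,1)^{-2s}$, $0\le i\le J$.

Let $U_i$ be the average of $(\phi_0,\dots,\phi_J)^T$ over the $X$-measurements of subject $i$. For $i\le n$, let $G_{ij}$ be the average of $\psi_j$ over its $Y$-measurements.

Suppose that $k\ge2$ and $n_X\ge n$, and put $n_1=\lfloor n/2\rfloor$. For $i\le n_1$, let $U_i'$ and $U_i''$ be the versions of $U_i$ computed from two disjoint groups of $\lfloor k/2\rfloor$ measurements. For each $1\le j\le K$, start from $b^{(0)}=0$ and compute
$$b^{(i)}=b^{(i-1)}-\frac\gamma n\big(b^{(i-1)T}U_i'-G_{ij}\big)\Lambda^{-1}U_i'',\qquad \hat b_j=\frac1{n_1}\sum_{i=0}^{n_1-1}b^{(i)} .\tag{2.3}$$
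The estimator is $\tilde f_Y=1+\sum_{j=1}^K\hat\theta_j\psi_j$, where
$$\hat\theta_j=\frac1{n-n_1}\sum_{i=n_1+1}^{n}\big(G_{ij}-\hat b_j^TU_i\big)+\frac1{n_X}\sum_{i=n+1}^{N}\hat b_j^TU_i .\tag{2.4}$$
If $k=1$ or $n_X<n$, we take instead $\hat\theta_j=n^{-1}\sum_{i\le n}G_{ij}$. One may project $\tilde f_Y$ onto the set of densities without increasing its error.

Formula (2.4) is the usual difference estimator. The recursion (2.3) is an averaged stochastic gradient method with constant step (Bach and Moulines, 2013). The use of two noisy copies to make the gradient unbiased is taken from Cesa-Bianchi, Shalev-Shwartz and Shamir (2011). The estimator does not use $L$ or $\sigma$.

### 2.3 Utilization of dependence

**Theorem 1** *There is a constant $C$, depending only on $s,t,M$, such that for all $\Pi\in\mathcal P$, all $L\ge0$ and all sample sizes,*
$$E\|\tilde f_Y-f_Y\|^2\le C\Big\{(nl)^{-\frac{2t}{2t+1}}+\frac1N+\frac{\sigma_L^2(\Pi)+(1+L^2)\varepsilon}{n}\Big\}.$$

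Our main result is that every term of this bound is necessary. Let $\mathcal R$ be the minimax IMSE for $f_Y$ over $\mathcal P(L,\sigma)$, and put
$$\Psi=(nl)^{-\frac{2t}{2t+1}}+\frac1N+\frac{\sigma^2+\varepsilon_1+\varepsilon_2+\varepsilon_3}{n}.\tag{2.5}$$

**Theorem 2** *Let $L\ge1$. Suppose that $r=1$, or $s\ge t$, or $s>1/2$. Then*
$$c\Psi\le\mathcal R\le C\Psi$$
*for all $n,n_X,k,l$ and $\sigma$. The positive constants $c,C$ depend only on $d,p,s,t,M,L$, and the upper bound is attained by $\tilde f_Y$.*

The first term of (2.5) is the usual rate for $nl$ independent observations, and $1/N$ is the error from sampling $N$ subjects. The term $\sigma^2/n$ is the unpredictable part of the variation between subjects. The term $\varepsilon_1/n$ comes from the finite number of $X$-measurements. The last two terms arise because $B$ is unknown.

**Remark 1** The term $\varepsilon_2/n$ is caused by types of subject too rare to appear in the paired sample. We have
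$$\frac{\varepsilon_2}n\asymp\begin{cases}n^{-2},& s>1/2,\\ n^{-2}\log n,& s=1/2,\\ n^{-1-2m/(1+2m-2s)},& s<1/2.\end{cases}$$
In particular, let $s>1/2$, $\sigma=0$ and $r=1$. Then $\mathcal R\asymp n^{-2}$ whenever
$$k\ge n^{1+1/(2m)},\qquad l\ge n^{1+1/t},\qquad n_X\ge n^{2+1/(2m)} .$$
In this regime $n$ paired subjects are worth $n^2$ directly measured ones.

**Remark 2** The term $\varepsilon_3/n$ is the cost of locating the relevant directions of variation of $u$ in a space of high dimension. It matters only if $s<\min(t,1/2)$. Indeed, let $e=\max(\varepsilon_1,\varepsilon_2)$. If $s\ge1/2$ or $s\ge t$, then $1/n\le e^{1/(2s)}$. Hence $\tau/(nk)\le\tau^2/n\le e^{2+1/m+1/(2s)}$, which gives $\varepsilon_3\le e$. If $s<\min(t,1/2)$, a comparison of exponents shows that $\varepsilon_3$ is of larger order than $e$ when $\tau=1/k$ and $\varepsilon_1\asymp\varepsilon_2$.

## 3 Large sample results

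Let $n\to\infty$, and allow $k,l,r,n_X,\sigma$ to depend on $n$. Let $\mathcal R_0$ denote $\mathcal R$ when the auxiliary subjects are discarded.

**Corollary 1** *Let $L\ge1$, with no restriction on $r,s,t$. Then $\mathcal R_0\asymp(nl)^{-2t/(2t+1)}+1/n$. Further, $\mathcal R/\mathcal R_0\to0$ if and only if $\sigma\to0$ and*
$$k\to\infty,\qquad l/n^{1/(2t)}\to\infty,\qquad n_X/n\to\infty .\tag{3.1}$$

In this model, therefore, auxiliary data cannot improve the rate unless both variables are replicated on the paired subjects. The auxiliary subjects need no replication.

We next consider a fixed law. Call $f_X$ *interior* if it is bounded away from $0$ and $M$, and $\|f_X\|_s<M$. Let $\mathcal N_\eta$ be the set of laws in $\mathcal P$ within total variation distance $\eta$ of $\Pi$.

**Theorem 3** *Let $r=1$, let (3.1) hold, and let $\Pi\in\mathcal P$ have interior $f_X$.*

*(i) With the inner limit read as either $\liminf$ or $\limsup$,*
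$$\lim_{\eta\downarrow0}\ \lim_{n\to\infty}\ n\inf_{\hat f}\sup_{\Pi'\in\mathcal N_\eta}E_{\Pi'}\|\hat f-f_Y(\Pi')\|^2=\sigma_\infty^2(\Pi).$$

*(ii) For $\tilde f_Y$, the corresponding upper limit is at most $C\sigma_\infty^2(\Pi)$, with $C$ as in Theorem 1.*

*(iii) Suppose that $(u,g)=(u_Z,g_Z)$ for a latent variable $Z$. Suppose also that $E[\zeta(Z)u_Z]=0$ implies $\zeta(Z)=0$ for square integrable $\zeta(Z)$. Then $\sigma_\infty(\Pi)=0$.*

The condition in (iii) is completeness, and it does not involve $g$. It holds, for example, if $Z\in[0,1)^d$ and $X$ equals $Z$ plus independent nondegenerate normal noise, modulo one. The coefficients of $u_Z$ then span the trigonometric polynomials in $Z$. Thus $\tilde f_Y$ has IMSE $o(1/n)$ under (3.1), however large the noise variance and however $g_Z$ depends on $Z$ within the model.

## 4 Application in classification

Let $d=p$, and let a new observation come from $f_X$ or $f_Y$ with equal probabilities. A classifier $T$ takes the value $1$ when it chooses $f_Y$, and $-1$ otherwise. Its misclassification probability exceeds that of the Bayes classifier by
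$$\mathcal E(T)=\frac14\int\big\{|f_Y-f_X|-T\,(f_Y-f_X)\big\}.\tag{4.1}$$

Let $\tilde f_X$ be the series estimator of $f_X$ with $K$ terms, defined as follows. Its $j$th coefficient is the average of $\phi_j$ over the auxiliary subjects if $n_X\ge n$ and $j\le\lceil\tau^{-1/(2s+1)}\rceil$. Otherwise it is the average over the paired subjects. Let $\tilde T=1$ where $\tilde f_Y>\tilde f_X$, and $\tilde T=-1$ elsewhere.

**Theorem 4** *Let $d=p$, $s=t$, $k\ge l$ and $L\ge1$. For all sample sizes and all $\sigma$,*
$$c\sqrt\Psi\le\inf_T\sup_{\mathcal P(L,\sigma)}E\,\mathcal E(T)\le\sup_{\mathcal P(L,\sigma)}E\,\mathcal E(\tilde T)\le C\sqrt\Psi,$$
*where $c,C>0$ depend only on $p,s,M,L$.*

Every classifier that ignores the auxiliary subjects therefore has worst-case excess error of order at least $n^{-1/2}$. In the regime of Remark 1, the excess error of $\tilde T$ is $O(1/n)$, with no margin condition.

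## 5 Discussion

A single $X$ says little about the subject from which it came. The average of many such measurements nevertheless estimates the mean of every linear functional of $u$. Replication on the paired subjects reveals which of these functionals predict $g$. Theorem 2 measures the joint value of these two sources of information.

There are limits to what we have proved. When $r\ge2$, $s<t$ and $s\le1/2$ all hold, Theorem 1 remains valid, but we do not prove a matching lower bound. The estimator requires $s$, $t$ and $M$. It attains the exact constant of Theorem 3 only up to a factor, and its step size was chosen for ease of proof. We have not treated unequal replication within a group, or subjects measured on $Y$ alone.

## Appendix

Write $\mathbf u=(u_0,\dots,u_J)^T$. Since $u,g\le M$, the conditional covariance matrix of $(\phi_0(X),\dots,\phi_J(X))$ is at most $MI$, and the conditional variance of $\psi_j(Y)$ is at most $M$. Also $\|u\|^2,\|g\|^2\le M$.

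**Lemma 1** *Let $k\ge2$, and let $(u,g)$ be independent of $\hat b_j$. For any fixed $b\in\mathbb R^{J+1}$, put $\rho=g_j-b^T\mathbf u$ and $D=E\rho^2+b^T\Lambda b+1/l$. Then*
$$E(g_j-\hat b_j^T\mathbf u)^2+\tau E|\hat b_j|^2\le CD,$$
*where $C$ depends only on $M$.*

**Proof.** Define
$$x=\Lambda^{-1/2}\mathbf u,\qquad \Sigma=Exx^T,\qquad \kappa=\tau/\lambda\le1,\qquad Q=\Sigma(I+\Sigma)^{-1}+\kappa I .$$
Then $|x|^2\le n(1+M^2)$. The matrix $Q$ commutes with $\Sigma$ and satisfies $Q\le2I$ and $Q\Sigma\ge\Sigma-Q$.

Put $w_i=\Lambda^{1/2}(b^{(i)}-b)$, $V_i=w_i^TQw_i$ and $S_i=w_i^T\Sigma w_i$. Note that
$$\tau|b^{(i)}-b|^2\le\kappa|w_i|^2\le V_i,\qquad \tau|b|^2\le b^T\Lambda b .\tag{A.1}$$

Consider step $i$, conditionally on the earlier subjects, and drop the index $i-1$ from $w,V,S$. We have $w_i=w-(\gamma/n)\,e\,x''$, where $e=b^{(i-1)T}U_i'-G_{ij}$ and $x''=\Lambda^{-1/2}U_i''$. Given the densities of subject $i$, the variables $e$ and $x''$ are independent, with means $w^Tx-\rho$ and $x$.

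As $\lfloor k/2\rfloor\ge k/3$, the conditional covariance of $x''$ is at most $3M(k\lambda)^{-1}I$. Further, $\operatorname{tr}Q\le n(1+M^2)+2\kappa J$, $k\lambda\ge1$ and $\lambda^2\ge\tau J/(nk)$. Therefore
$$E(x''^TQx''\mid u,g)\le2|x|^2+\frac{3M}{k\lambda}\operatorname{tr}Q\le n\{(2+3M)(1+M^2)+6M\}\le\frac n{4\gamma}.$$
The conditional variance of $e$ is at most $3M|b^{(i-1)}|^2/k+M/l$. By (A.1) and $1/k\le\tau$,
$$Ee^2\le2S+6MV+6MD .$$
Finally, $w^TQ\Sigma w\ge S-V$, and $E(\rho\,w^TQx)\le2\sqrt{SD}\le S/4+4D$. Expanding $V_i$ gives
$$EV_i\le V-\frac{2\gamma}n\Big(\frac34S-V-4D\Big)+\frac\gamma{4n}(2S+6MV+6MD)\le V+\frac{V+D-\gamma S}n .$$

We now take full expectations. Since $V_0\le2D$, induction gives $EV_i+D\le3D(1+1/n)^i\le9D$ for $i\le n_1$. Summing the last display over the steps gives $(\gamma/n)\sum_{i<n_1}ES_i\le11D$. The lemma follows from $n_1\ge n/3$, (A.1) and Jensen's inequality. □

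**Proof of Theorem 1.** The squared truncation bias is at most $M^2K^{-2t}$. If $k=1$ or $n_X<n$, the total variance is at most $M/n+MK/(nl)$. This suffices, because then $\varepsilon\ge1$ or $N<2n$.

Otherwise, given the first $n_1$ subjects, $\hat\theta_j$ is unbiased for $\theta_j=Eg_j$. Put $A_j=E\{(g_j-\hat b_j^T\mathbf u)^2\mid\hat b_j\}$. The conditional variance of $\hat\theta_j$ is at most
$$\frac2n\Big(A_j+\frac Ml+\frac{M|\hat b_j|^2}k\Big)+\frac1{n_X}\Big(2\operatorname{var}g_j+2A_j+\frac{M|\hat b_j|^2}r\Big).$$
We have $n_X\ge N/2\ge n$, so $1/(n_Xr)\le2\tau/n$. By Lemma 1, for any fixed vectors $b_j$ with residuals $\rho_j$,
$$\sum_{j\le K}E(\hat\theta_j-\theta_j)^2\le C\Big\{\frac K{nl}+\frac1N+\frac1n\sum_{j\le K}\big(E\rho_j^2+b_j^T\Lambda b_j\big)\Big\}.\tag{A.2}$$

Take any $B$ with $\|B\|\le L$ and matrix $(B_{ji})$. Let $R=\lceil\varepsilon^{-1/(2t)}\rceil$. For $j\le R$, give $b_j$ the entries $B_{ji}$, $1\le i\le J$. For $j>R$, set these entries to zero. In both cases choose the zeroth entry so that $E\rho_j=0$. Then
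$$\sum_jE\rho_j^2\le2E\|g-f_Y-B(u-f_X)\|^2+2L^2M^2J^{-2s}+M^2R^{-2t},$$
and the last two terms are at most $C(1+L^2)\varepsilon$.

The squared zeroth entries sum to at most $2M(1+L^2)$. Let $R'=\min(R,J)\le C\varepsilon^{-1/(2m)}$. The numbers $\sum_{j\le R}B_{ji}^2$, $1\le i\le J$, are each at most $L^2$, and their sum is at most $L^2R'$. Since $\Lambda_0=\Lambda_1\ge\Lambda_2\ge\cdots$,
$$\sum_jb_j^T\Lambda b_j\le C(1+L^2)\Big(R'\lambda+\frac1n\sum_{i=1}^{R'}i^{-2s}\Big).$$

The inequalities $\varepsilon\ge\varepsilon_1$ and $\varepsilon\ge\varepsilon_3$ give $\lambda\le C\varepsilon^{1+1/(2m)}$, so $R'\lambda\le C\varepsilon$. Also,
$$\varepsilon_2\ge\lfloor R_n\rfloor R_n^{-2s}/n\ge R_n^{-2m}/2 .\tag{A.3}$$
Hence $R'\le CR_n$, and $n^{-1}\sum_{i\le R'}i^{-2s}\le C\varepsilon_2$. Substitute these bounds in (A.2) and take the infimum over $B$. □

**Preliminaries for the lower bounds.** Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This quantity is jointly convex and is subadditive over products. It does not decrease when further variables are revealed. For densities $v,v'$, it lies between $\frac12\int(v-v')^2/(v+v')$ and $\int(v-v')^2/(v+v')$. For joint laws, it is at most twice its value for the first marginals plus twice its expected value for the conditional laws.

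We use Assouad's method in the following form. Let $\omega$ be uniform on $\{-1,1\}^R$, and suppose that
$$f_Y=f_0+\Delta,\qquad \Delta=\sum_{j\le R}\omega_j\delta_je_j,$$
with $f_0$ fixed and the $e_j$ orthonormal. Suppose that $H^2\le\eta$ between the laws of the data whenever $\omega$ changes in one coordinate. Conditioning on the other coordinates gives $E\{E(\omega_j\mid\text{data})^2\}\le\eta$. Hence
$$E\|E(\Delta\mid\text{data})\|^2\le\eta|\delta|^2,\qquad \inf_{\hat f}E\|\hat f-f_Y\|^2\ge(1-\eta)|\delta|^2 .\tag{A.4}$$

Fix a smooth function $h$, compactly supported inside the unit cube, with $\int h=0$ and $\int h^2=1$. Given $R$, divide the cube into $\lceil R^{1/d}\rceil^d$ equal cells and rescale $h$ to $R$ of them. This gives orthonormal functions $h_1,\dots,h_R$ with disjoint supports and zero integrals, such that
$$|h_j|\le C\sqrt R,\qquad \Big\|\sum_jy_jh_j\Big\|_s\le CR^s|y| .\tag{A.5}$$
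The second bound follows by differentiation when $sd$ is an integer, and by interpolation otherwise. Let $h_j^*$ be the analogous functions on $[0,1]^p$, taking $h_j^*=h_j$ if $d=p$.

The next lemma compares two mixtures. Its conditioning on cells follows Robins et al. (2009).

**Lemma 2** *Let $J$ be a $d$th power, let $h_1,\dots,h_J$ be as above, and let $v=J^{-1/2}\sum_i\chi_ih_i$ with independent uniform signs $\chi_i$. Let $w_\alpha\ge1/2$ be finitely many densities, each giving mass $1/J$ to every cell. For a vector $y$ with $|y_\alpha|\le1/(4\sup|h|)$, let $P_y$ be the mixture over the signs of the product of the densities $w_\alpha+y_\alpha v$. For any two such vectors,*
$$H^2(P_y,P_{y'})\le CJ^{-1}\big(|y|^2+|y'|^2\big)|y-y'|^2,$$
*where $C$ depends only on $h$.*

**Proof.** Put $W=|y|^2+|y'|^2$. Revealing the signs gives $H^2\le2|y-y'|^2$. We may therefore assume that $W\le J$.

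Under both laws, the cells containing the observations are independent, uniform and independent of the signs. Given these cell labels, observations in different cells are independent. Hence $H^2\le\sum_iEH_i^2$, where $H_i$ is the conditional distance within cell $i$.

Let $A$ be the set of observations in cell $i$, and let $E_0$ denote conditional expectation when $y=0$. Put $z_\alpha=J^{-1/2}h_i(x_\alpha)/w_\alpha(x_\alpha)$. Under $E_0$ these variables are independent and centred, and they are bounded by $C_1=2\sup|h|$. Writing $y_I=\prod_{\alpha\in I}y_\alpha$, the conditional likelihood ratio is
$$\ell_y=\frac12\sum_\pm\prod_{\alpha\in A}(1\pm y_\alpha z_\alpha)=\sum_{I\subset A,\ |I|\text{ even}}y_Iz_I .$$
Since $C_1^2y_\alpha^2\le1/4$, the inequality of the means gives
$$\ell_y\ge\prod_{\alpha\in A}(1-y_\alpha^2z_\alpha^2)^{1/2}\ge\prod_{\alpha\in A}(1+C_1^2y_\alpha^2)^{-1}.$$
By orthogonality of the products $z_I$,
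$$H_i^2\le E_0\frac{(\ell_y-\ell_{y'})^2}{\ell_y}\le\prod_{\alpha\in A}(1+C_1^2y_\alpha^2)\sum_{I\subset A,\ |I|\ge2}C_1^{2|I|}(y_I-y_I')^2 .$$

Averaging over the labels,
$$E\Big[\mathbf 1(I\subset A)\prod_{\alpha\in A}(1+C_1^2y_\alpha^2)\Big]\le(2/J)^{|I|}\exp(C_1^2W/J).$$
Also,
$$\sum_{|I|=q}(y_I-y_I')^2\le\frac{|y^{\otimes q}-y'^{\otimes q}|^2}{q!}\le\frac{q^2}{q!}W^{q-1}|y-y'|^2 .$$
Summing over $q\ge2$ and using $W\le J$ gives $EH_i^2\le CW|y-y'|^2/J^2$. Now sum over the $J$ cells. □

**Proof of Theorem 2.** The upper bound is Theorem 1. For the lower bound, we treat each term of $\Psi$ separately.

Let $a>0$ be a small constant, to be fixed last. The constants $C$ do not depend on $a$. In every construction, $|u-1|$, $|g-1|$, $\|u\|_s$ and $\|g\|_t$ are at most $Ca$, by (A.5) or the boundedness of the trigonometric basis. The laws thus belong to $\mathcal P$, and all densities exceed $1/2$. We verify (A.4) with $\eta\le Ca$.

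Set $\iota=0$ if $\tau=1/k$, and $\iota=1$ otherwise.

*Step 1: the terms $(nl)^{-2t/(2t+1)}$, $\varepsilon_1/n$, $1/N$ and $\sigma^2/n$, for any $r$.*

For the first term, take the nonrandom pair $u=1$, $g=1+a(nl)^{-1/2}\sum_{j\le K}\omega_jh_j^*$. Then $H^2\le Ca^2$ and $|\delta|^2=a^2K/(nl)$.

For the others, let $\xi_1,\dots,\xi_R$ be independent with density $\cos^2(\pi x/2)$ on $[-1,1]$. With $\nu=aR^{-m-1/2}$ and $0<\mu\le1$, put
$$g=1+\nu\sum_{j\le R}(\xi_j+\mu\omega_j)h_j^*,\qquad u=1+2\nu\sum_{j\le R}(\xi_j+\iota\mu\omega_j)h_j .$$
The operator $Bh_j=h_j^*/2$ shows that $\sigma_L=0$. Here $|\delta|^2=R\nu^2\mu^2$.

Reveal $\xi+\mu\omega$ for each paired subject. Changing one sign costs at most $Cn\mu^2$ in $H^2$, because the square root of the density of $\xi_j$ has a square integrable derivative. Given the revealed values, the $Y$-measurements cost nothing, and the $X$-measurements cost at most $C(1-\iota)nk\nu^2\mu^2$.

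The auxiliary subjects cost nothing if $\iota=0$. If $\iota=1$, we may reveal either $\xi+\mu\omega$ or $\xi$ for them. Altogether,
$$H^2\le C\mu^2\big\{n+(1-\iota)nk\nu^2+\iota\,n_X\min(1,r\nu^2)\big\}.$$

We make three choices.

- Take $R=\lceil\tau^{-1/(2m+1)}\rceil$ and $\mu=a/\sqrt n$. Then $\nu^2\le\tau$, so $H^2\le Ca^2$, and $|\delta|^2\ge ca^4\varepsilon_1/n$.
- Take $R=1$ and $\mu=a/\sqrt N$, and use $\iota=1$ regardless of $\tau$. Then $H^2\le Ca^2$ and $|\delta|^2=a^4/N$.
- Take $R=1$ and $\mu=a/\sqrt n$, but with $\nu=a\sigma$ and $u=1$. Then $\sigma_L\le\sigma$, $H^2\le Ca^2$ and $|\delta|^2=a^4\sigma^2/n$.

*Step 2: the term $\varepsilon_2/n$ when $s\ge t$ or $s>1/2$, for any $r$.*

For each $j\le n$, assign probability $a/n$ to the pair
$$u=1+2aj^{-m}\phi_j,\qquad g=f_0+a\omega_jj^{-m}\psi_j .$$
Assign the remaining probability to $(1,f_0)$, where $f_0=1$. The operator $B\phi_j=\omega_j\psi_j/2$ gives $\sigma_L=0$.

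The law of $u$ does not depend on $\omega$. Revealing the densities of the paired subjects therefore gives $H^2\le2a$. Moreover,
$$|\delta|^2=a^4n^{-2}\sum_{j\le n}j^{-2m}\ge ca^4\varepsilon_2/n .$$
By Remark 2, this completes the proof when $s\ge t$ or $s>1/2$. From now on, $r=1$ and $m=t>s$.

*Step 3: the term $\varepsilon_2/n$ when $r=1$.*

We use rare subjects to cancel the effect on $f_X$ of a change among common subjects. For each $j\le R_n$ and $z=\pm1$, assign probability $(a/n)(j^{2t-2s}+z\omega_jj^{t-s}/2)$ to
$$u=1+2azj^{-t}\phi_{2j-1},\qquad g=1+azj^{-t}\psi_j .$$
For each $j\le R_n$, assign probability $a/n$ to
$$u=1+2aj^{-s}(\phi_{2j}-\omega_j\phi_{2j-1}),\qquad g=1 .$$
These probabilities sum to at most $3aR_n^{1+2t-2s}/n=3a$. Assign the remainder to $(1,1)$.

Define $B\phi_{2j-1}=\psi_j/2$ and $B\phi_{2j}=\omega_j\psi_j/2$. Then $\|B\|<1$ and $g-1=B(u-1)$ for every type, so $\sigma_L=0$. Direct summation gives
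$$f_X=1+\frac{2a^2}n\sum_{j\le R_n}j^{-s}\phi_{2j},\qquad f_Y=1+\frac{a^2}n\sum_{j\le R_n}\omega_jj^{-s}\psi_j .$$

Since $r=1$ and $f_X$ does not depend on $\omega$, the auxiliary data carry no information. Changing one sign moves $\Pi$ by at most $3a/n$ in $H^2$: the rare type contributes $2a/n$, and the two common types at most $a/n$. Thus $H^2\le3a$, while $|\delta|^2=a^4\varepsilon_2/n$.

*Step 4: the term $\varepsilon_3/n$ when $r=1$.*

We may assume that $\varepsilon_3\ge2\varepsilon_2$. Put $R=\lfloor\varepsilon_3^{-1/(2t)}\rfloor$. By (A.3), $1\le R\le R_n\le n$. In this step, let $J$ be the smallest $d$th power exceeding $C_0\varepsilon_3^{-1/(2s)}$. Since $s<t$, we have $J\ge C_0R$.

Let $v_j=J^{-1/2}\sum_{i\le J}\chi_{ij}h_i$ for $j\le R$, with independent uniform signs. These signs are part of the prior and are shared by all subjects.

By Vershynin (2018, Theorem 4.6.1), the least singular value of the $J\times R$ matrix $(\chi_{ij})$ is at least $\sqrt J-C(\sqrt R+x)$ with probability at least $1-2e^{-x^2}$. Choose the absolute constant $C_0$ so that this singular value is at least $\sqrt J/2$ with probability at least $15/16$. On that event, $Bv_j=\psi_j/2$ defines an operator of norm at most one.

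Put $\beta=a\sqrt{\varepsilon_3}$ and $\mu=a\sqrt{R/n}$. For $j\le R$ and $z=\pm1$, give the type $(j,z)$ probability $(1+z\omega_j\mu)/(2R)$ and densities
$$g=1+\beta z\psi_j,\qquad u=1+2\beta\Big(zv_j-(1-\iota)\frac\mu R\sum_{i\le R}\omega_iv_i\Big).$$
These laws belong to $\mathcal P$ because $\beta R^t\le a$ and $\beta J^s\le Ca$. On the above event, $\sigma_L=0$. The marginals are
$$f_Y=1+\frac{\beta\mu}R\sum_j\omega_j\psi_j,\qquad f_X=1+\frac{2\iota\beta\mu}R\sum_j\omega_jv_j ,$$
so $|\delta|^2=a^4\varepsilon_3/n$.

Change $\omega_j$. Reveal the types of the paired subjects and all $v_i$ with $i\ne j$. The types cost at most $2n\mu^2/R=2a^2$. Given the revealed variables, the $Y$-measurements cost nothing.

The $X$-measurements, including the auxiliary ones, now have the form in Lemma 2 with $v=v_j$. The functions $w_\alpha$ are the same under both hypotheses. The vectors $y$ and $y'$ differ by $4\beta\mu/R$ in $nk$ coordinates if $\iota=0$, and in $n_X$ coordinates if $\iota=1$. In either case there are at most $n/\tau$ such coordinates, so
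$$|y-y'|^2\le\frac{16a^4\varepsilon_3}{R\tau}.$$
A paired subject has type $(j,\pm1)$ with probability $1/R$. Using also $1/\tau\le k$, we get
$$E\big(|y|^2+|y'|^2\big)\le Ca^2\varepsilon_3nk/R .$$
By Lemma 2, the expected cost of the $X$-measurements is at most
$$\frac{Ca^6\varepsilon_3^2nk}{\tau R^2J}\le Ca^6\,\varepsilon_3^{2+1/t+1/(2s)}\,\frac{nk}\tau=Ca^6 .$$
Hence (A.4) holds for the laws mixed over the signs $\chi_{ij}$.

It remains to remove the exceptional event. Project any estimator onto the convex hull of the possible $f_Y$. This does not increase its loss and makes the loss at most $4|\delta|^2$. The exceptional event then contributes at most $|\delta|^2/4$ to the Bayes risk. Therefore $\mathcal R\ge(3/4-Ca)|\delta|^2$.

Fixing $a$ small enough completes the proof. □

**Proof of Corollary 1.** Step 1 holds for all $r,s,t$. With $n_X=0$, it combines with Theorem 1 to give the order of $\mathcal R_0$.

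If $\mathcal R/\mathcal R_0\to0$, Step 1 forces $(nl)^{-2t/(2t+1)}=o(1/n)$. It then forces $n/N$, $\sigma$ and $\tau$ to tend to zero. These are the stated conditions. Conversely, the conditions give $\Psi=o(1/n)$, and Theorem 1 applies. □

**Proof of Theorem 3.** Let $\rho_j$ now be the residual of $g_j$ after projection in $L^2(\Pi)$ onto the closed span of $u_0=1,u_1,u_2,\dots$. Each coordinate of $B(u-f_X)$ lies in this span. Conversely, finitely many of the projections can be approximated using a finite matrix $B$. Since $\sum_j\operatorname{var}g_j<\infty$,
$$\sigma_\infty^2=\sum_{j\ge1}E\rho_j^2,$$
and this value is approached by finite matrices.

(iii) We have $E[\rho_ju]=0$, so completeness gives $\rho_j=0$ for every $j$.

(ii) The squared norm in (2.1) is bounded by a constant $C_L$, and centring at the mean minimizes its expectation. Thus $\sigma_L^2(\Pi')\le\sigma_L^2(\Pi)+C_L\eta$ on $\mathcal N_\eta$. Apply Theorem 1, and let $n\to\infty$, $\eta\to0$ and $L\to\infty$ in that order.

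(i) For the upper bound, use (2.4) with all $n$ paired subjects and with the rows of a fixed finite matrix $B$ in place of the $\hat b_j$. Uniformly on $\mathcal N_\eta$, $n$ times the IMSE is at most
$$E_\Pi\|g-f_Y-B(u-f_X)\|^2+C_B\Big(\eta+\frac1k+\frac n{n_X}\Big)+Cn(nl)^{-\frac{2t}{2t+1}} .$$
Take the limits using (3.1), and then the infimum over $B$.

For the lower bound, fix $q$ such that $\rho_1,\dots,\rho_q$ are not all zero. If there is no such $q$, there is nothing to prove. Let $\zeta$ be a vector whose entries form an orthonormal basis of their span. Then $E\zeta=0$ and $E[\zeta u]=0$.

The signed measure $(1+\vartheta^T\zeta)\Pi$ has the correct $f_X$, but it need not be positive. Its negative part has mass
$$\mu_\vartheta\le E\big[(\vartheta^T\zeta)^2\,\mathbf 1(|\vartheta^T\zeta|>1)\big]=o(|\vartheta|^2).$$
Let $\bar u$ be the mean of $u$ under the normalized negative part, and put $u^*=f_X+(f_X-\bar u)/A$. Since $f_X$ is interior, $u^*$ is a density satisfying the constraints of $\mathcal P$ for a fixed large $A$. Define
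$$\Pi_\vartheta=\frac{(1+\vartheta^T\zeta)_+\,\Pi+A\mu_\vartheta\,\delta_{(u^*,f_Y)}}{1+(1+A)\mu_\vartheta},$$
omitting the point mass if $\mu_\vartheta=0$. This is a law in $\mathcal P$, and its auxiliary marginal is exactly $f_X$.

We have $|\sqrt{(1+x)_+}-1-x/2|\le C\min(|x|,x^2)$ and $\mu_\vartheta=o(|\vartheta|^2)$. By dominated convergence, the family is differentiable in quadratic mean at $0$, with score $\zeta$ and identity information. The derivative of $E_{\Pi_\vartheta}g_j$ at $0$ is $E[g_j\zeta]=E[\rho_j\zeta]$.

Reveal the densities of the paired subjects. Since $r=1$, the law of the auxiliary data does not depend on $\vartheta$. Every estimator is therefore a randomized function of $n$ independent draws from $\Pi_\vartheta$. Also, $\Pi_\vartheta\in\mathcal N_\eta$ for small $\vartheta$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the lower limit of $n$ times the local minimax squared error from below. For identity information, the bound is the squared Frobenius norm of the derivative of the target. For the first $q$ coefficients of $f_Y$, this equals
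$$\sum_{j\le q}|E[\rho_j\zeta]|^2=\sum_{j\le q}E\rho_j^2 .$$
Let $q\to\infty$. □

**Proof of Theorem 4.** Put $R=\lceil\tau^{-1/(2s+1)}\rceil$. If $n_X\ge n$, then
$$E\|\tilde f_X-f_X\|^2\le\frac M{n_X}+\frac{MR}{n_Xr}+\frac{M^2R^{-2s}}n+\frac{MK}{nk}+M^2K^{-2s}\le C\Psi,$$
where we used $k\ge l$ and $s=t$. If $n_X<n$, the first three terms are replaced by $M/n\le2M/N$. By (4.1),
$$\mathcal E(\tilde T)\le\tfrac12\big(\|\tilde f_X-f_X\|+\|\tilde f_Y-f_Y\|\big).$$
The upper bound now follows from Theorem 1.

For the lower bound, use the constructions of Steps 1 and 2. In Step 2, take $f_0=f_X$. This is permissible, because there $f_X$ does not depend on $\omega$, and $|f_X-1|$ and $\|f_X\|_s$ are at most $Ca^2$.

In each construction, $f_Y-f_X=\pm\Delta$ with a fixed sign, and $\sum_j\delta_j^2e_j^2\le C|\delta|^2$ pointwise. Khintchine's inequality gives
$$E\int|\Delta|\ge c\int\Big(\sum_j\delta_j^2e_j^2\Big)^{1/2}\ge c'|\delta|,$$
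with $c'$ independent of $a$. On the other hand, any classifier has $\|T\|=1$, so (A.4) gives
$$\Big|E\int T\Delta\Big|\le E\|E(\Delta\mid\text{data})\|\le\sqrt{Ca}\,|\delta| .$$
For small $a$, (4.1) yields $E\,\mathcal E(T)\ge c'|\delta|/8$. By Remark 2, the largest $|\delta|^2$ among these constructions is of order $\Psi$. □

## References

Angelopoulos, A.N., Bates, S., Fannjiang, C., Jordan, M.I. and Zrnic, T. (2023). Prediction-powered inference. *Science* **382**, 669–674.

Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *Adv. Neural Inf. Process. Syst.* **26**.

Blanchet, J., Chen, H., Lu, Y. and Ying, L. (2023). When can regression-adjusted control variates help? Rare events, Sobolev embedding and minimax optimality. arXiv:2305.16527.

Broska, D. and Howes, M. (2026). Cluster-robust prediction-powered inference. arXiv:2610.09601.

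Cai, T.T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330–2355.

Cannings, T.I. and Fan, Y. (2022). The correlation-assisted missing data estimator. *J. Mach. Learn. Res.* **23**; arXiv:1911.01859.

Cesa-Bianchi, N., Shalev-Shwartz, S. and Shamir, O. (2011). Online learning of noisy data. *IEEE Trans. Inform. Theory* **57**, 7907–7931.

Chen, Y.-C. (2026). On efficiency gains via augmenting a tiny sample with a massive auxiliary sample. arXiv:2608.26610.

Hall, P. and Neumeyer, N. (2006). Estimating a bivariate density when there are extra data on one or both components. *Biometrika* **93**, 439–450.

Hazelton, M.L. (2000). Marginal density estimation from incomplete bivariate data. *Statist. Probab. Letters* **47**, 75–84.

Oates, C.J., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. Roy. Statist. Soc. Ser. B* **79**, 695–718.

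Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305–1321.

Sengupta, D., Bandyopadhyay, S. and Bose, A. (2009). Nonparametric estimation of multivariate density with direct and auxiliary data and application. Technical report, Indian Statistical Institute, Kolkata.

Titterington, D.M. and Mill, G.M. (1983). Kernel-based density estimates from incomplete data. *J. Roy. Statist. Soc. Ser. B* **45**, 258–266.

van der Vaart, A.W. (1998). *Asymptotic Statistics.* Cambridge University Press, Cambridge.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press, Cambridge.

Zhang, A., Brown, L.D. and Cai, T.T. (2019). Semi-supervised inference: general theory and estimation of means. *Ann. Statist.* **47**, 2538–2566.
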